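\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\te}{\theta}
\newcommand{\Te}{\Theta}
\newcommand{\x}{\mathsf{x}}
\newcommand{\eps}{\varepsilon}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Example}{Example}

\title{The Price of Limited Liability for Utility Guarantees in a Static Social Choice Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Guaranteed Utility Mechanism (GUM) lets every agent secure his first-best expected payoff against arbitrary collusion, but a truthful agent may end up paying more than the outcome is worth to him. We determine how much of the guarantee survives when this risk is capped. The setting is a finite one-period problem with $N$ agents, transferable utility, independent private values and nonnegative payoffs. If no truthful agent may ever lose, then every agent can still be guaranteed a $(1-o(1))\log\log N/\log N$ share of his first-best expected payoff. In the worst case no mechanism without a subsidy improves on this, even in the leading constant.

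If each agent may lose up to $\ell$ times his first-best expected payoff, the worst-case share lies between $(1-o(1))r/(1+r)$ and $(1+o(1))r$, where $r=\log(\log N+\ell\log^2N)/\log N$. The bounds agree when $\ell=N^{o(1)}$, and a constant share requires $\ell$ to be a power of $N$. These guarantees are compatible with exact budget balance and an efficient equilibrium. When agents are substitutes, suitable constant transfers make the variance-minimizing symmetrized GUM free of losses. With two periods and persistent private types, the worst-case share without losses is exactly $1/N$.
\end{abstract}

\section{Introduction}

A utility guarantee is a level of expected utility that an agent can secure by his own strategy, whatever the other agents do together. Guarantees bound the agents' utilities from below in every equilibrium and under every pattern of collusion. If they add up to the first-best surplus, the guaranteeing strategies form an efficient Guaranteed Utility Equilibrium, or GUE \citep{CPR}.

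With independent private values and unrestricted transfers, such guarantees always exist. \citet{Safronov} obtained them in the static problem by settling the expected externalities of \citet{Arrow} and \citet{AGV} pair by pair. The Guaranteed Utility Mechanism (GUM) of \citet{CLRT} obtains them in dynamic problems. However, a guarantee is only an average over the agent's own type, and his realized utility may be far lower. \citet{CV} began the study of this risk. They characterized the transfer rules that give a GUE under full support, and showed that in the absence of a public state the symmetrized GUM (sym-GUM) minimizes the sum of the utility variances among them.

A small variance does not tell an agent how much he can be asked to pay. Yet a guarantee is of little use to him if the strategy that secures it can leave him with a bill he cannot cover. This paper therefore puts a hard limit on losses and asks how much can still be guaranteed.\bigskip

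We consider finite one-period problems with $N$ agents, independent private values and nonnegative payoffs. Let $v^i$ be the expected payoff of agent $i$ under the efficient decision policy. Let $\alpha_N(\ell)$ be the largest $\alpha$ such that, in every such problem, some mechanism lets each agent $i$ guarantee $\alpha v^i$ without ever losing more than $\ell v^i$. The case $\ell=0$ is ex post individual rationality. Random dictatorship gives $\alpha_N(0)\ge 1/N$, and we know of no better earlier bound. Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, as $N\to\infty$ and uniformly in $\ell\ge0$,
\begin{equation}\label{eq:main}
(1-o(1))\,\frac{r}{1+r}\;\le\;\alpha_N(\ell)\;\le\;(1+o(1))\,r,
\qquad r=\frac{\log(\log N+\ell\log^2N)}{\log N}.
\end{equation}
This gives the asymptotic value of $\alpha_N(\ell)$ whenever $\ell=N^{o(1)}$. In particular,
\[
\alpha_N(0)\sim\frac{\log\log N}{\log N},\qquad
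\alpha_N(\ell)\sim\frac{2\log\log N}{\log N}\quad\text{for every fixed }\ell>0 .
\]
So forbidding losses altogether costs less than a logarithmic factor, for any set of decisions and any priors. On the other hand, permitting losses helps very slowly. A constant share is attainable in all problems if and only if $\ell$ is at least a fixed positive power of $N$. An efficient GUE may require liabilities that total a constant times $N/\log^2N$ times the whole expected surplus.

The main work is the lower bound in \eqref{eq:main}. By duality, it is a statement about correlated report distributions in which each agent is truthful with some probability. We couple such a distribution with a truthful type profile so that the two agree in each coordinate sufficiently often. A logarithmic potential shows that agreements in some coordinates rarely rule out agreements in the others.

Three further results locate the source of the loss. First, it is not caused by equilibrium incentives: the same guarantees can be offered by a budget-balanced mechanism that also has an efficient equilibrium without losses (Theorem~\ref{thm:equilibrium}). Second, it needs complementarities between agents: if agents are substitutes, then sym-GUM with suitable constant transfers never produces a loss (Proposition~\ref{prop:substitutes}). Third, the logarithmic bound needs agents to know their payoffs when they report: with persistent private types the share without losses falls to $1/N$ (Proposition~\ref{prop:dynamic}).

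The conflict is already visible with four agents.

\begin{Example}[Two teams]\label{ex:teams}
A machine is given either to team $\{1,2\}$ or to team $\{3,4\}$. Each agent values access to it at $0$ or $1$, independently and with equal probability. The team with the larger reported total gets it, and ties are broken by a coin. The expected surplus is $11/8$.

Consider rules that give a truthful agent utility $c+d_{zS}$ if his value is $1$ and $c-d_{zS}$ if it is $0$. Here $z$ is his partner's report and $S$ is the other team's reported total. Such a rule guarantees $c$. The entries below are in units of $1/96$.
\begin{center}
\begin{tabular}{l|cccccc|cc}
 & $d_{00}$ & $d_{01}$ & $d_{02}$ & $d_{10}$ & $d_{11}$ & $d_{12}$ & $c$ & largest loss\\ \hline
sym-GUM & 33 & 15 & 9 & 39 & 33 & 15 & 33 & 6\\
least-loss GUE & 33 & 17 & 5 & 35 & 35 & 15 & 33 & 2\\
best loss-free rule & 32 & 16 & 0 & 32 & 32 & 0 & 32 & 0
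\end{tabular}
\end{center}
The third rule has money left over when all four reports are $1$, and returns it in equal shares. The variance minimizer risks three times the loss that a GUE needs, and no efficient GUE avoids losses. Appendix~\ref{app:example} verifies the table and the optimality of its last two rows.
\end{Example}

Guaranteeing a fraction of a benchmark is a familiar objective in repeated allocation; see \citet{Csoka} and \citet{Lin}. The transfer-free mechanisms of these papers and of \citet{CLRT}, like the limited-liability mechanism of \citet{CK}, use a long horizon to make their errors small. They give no bound on $\alpha_N$. Ex post individual rationality with budget balance, but without guarantees, is studied for partnerships by \citet{GMO}. The problems behind our upper bound are versions of the tribes of \citet{BL}. The same structure gives a $\log N/\log\log N$ barrier in online selection \citep{BIK,Rubinstein}, although our mechanisms see all reports before deciding.\bigskip

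The results are worst-case statements with known priors. When the guarantees add up to less than the surplus, we do not claim that they form a GUE. The transfers in Theorem~\ref{thm:lower} solve a linear program with one variable for each agent and type profile, and we give no faster way to compute them. For $\ell=N^\gamma$ with $\gamma>0$ fixed, the bounds in \eqref{eq:main} differ by a factor of $1+\gamma$, and we leave this gap open.

\section{The Setup}

The set of agents is $\I=\{1,\dots,N\}$, where $N\ge2$. Agent $i$ privately observes a type $\te^i$ in a finite set $\Te^i$, drawn from a distribution $\mu^i$ with full support. Types are independent. We write $\Te=\prod_i\Te^i$ and $\mu=\prod_i\mu^i$. Expectations of functions on $\Te$ are taken under $\mu$ unless a subscript says otherwise, and $\E_i$ averages over $\te^i$ alone. Logarithms are natural unless a base is shown.

\paragraph{Utilities.} A decision $x$ is chosen from a finite set $X$. Agent $i$ has payoff $u^i(\te^i,x)\ge0$, and his utility is this payoff plus the transfer $y^i$ that he receives. A \emph{loss} is a negative utility.

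\paragraph{The decision policy.} The surplus at the type profile $\te$ is
\[
W(\te)=\max_{x\in X}\sum_{i\in\I}u^i(\te^i,x).
\]
We fix an efficient decision policy $\x:\Te\to X$, that is, one attaining this maximum, and regard it as part of the problem. Put $w^i(\te)=u^i(\te^i,\x(\te))$ and $v^i=\E[w^i]$. Thus $\sum_iv^i=\E[W]$.

\paragraph{Mechanism.} A mechanism has a finite message set for each agent. To each message profile it assigns a finitely supported lottery over pairs $(x,y)$ with $\sum_iy^i\le0$. It is \emph{budget-balanced} if this sum is always zero. Finite multi-stage protocols are included through their normal forms.

\paragraph{Strategy.} A strategy of agent $i$ maps his type to a lottery over his messages. A \emph{coordinated strategy} of the other agents maps $\te^{-i}$ to a lottery over their message profiles.

\begin{Def}[Guarantees with limited liability]\label{def:impl}
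Let $c\in\mathbb R^N$ and $b\in\mathbb R_{\ge0}^N$. A mechanism \emph{implements} $(c,b)$ if every agent $i$ has a strategy such that, against every coordinated strategy of the others, his expected utility is at least $c^i$ and his realized utility is almost surely at least $-b^i$. We call this his \emph{safe strategy}, and $b^i$ his \emph{liability}. If $b=0$, the implementation is \emph{loss-free}.
\end{Def}

An efficient GUE is the case $\sum_ic^i=\E[W]$. The number $\alpha_N(\ell)$ is the supremum of those $\alpha\in[0,1]$ for which $(\alpha v,\ell v)$ is implementable in every problem with $N$ agents. Throughout,
\[
\Lambda=\log(\log N+\ell\log^2N),\qquad r=\Lambda/\log N .
\]
Note that $\Lambda\ge\log\log N$, so $\Lambda\to\infty$ uniformly in $\ell$.

\section{Characterization of implementable guarantees}

A \emph{table} is a family of functions $U^i:\Te\to\mathbb R$ with $\sum_iU^i=W$. Its direct mechanism asks for reports $\widehat\te$, chooses $\x(\widehat\te)$, and pays $y^i=U^i(\widehat\te)-w^i(\widehat\te)$. This mechanism is budget-balanced, and an agent who reports truthfully gets utility $U^i(\widehat\te)$.

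\begin{Lemma}[Reduction to tables]\label{lem:table}
The pair $(c,b)$ is implementable if and only if some table satisfies, for every $i$ and pointwise,
\begin{equation}\label{eq:table}
U^i\ge-b^i,\qquad \E_i[U^i]\ge c^i .
\end{equation}
In that case the direct mechanism of the table implements $(c,b)$, with truthful reporting as the safe strategy.
\end{Lemma}
\begin{proof}
The reports of the others are independent of $\te^i$, so \eqref{eq:table} is sufficient. Conversely, take a mechanism with safe strategies $s^i$. Let $U^i(\te)$ be the expected utility of $i$ at the type profile $\te$ when everyone uses his safe strategy. For fixed $\te^{-i}$, the others may play $s^{-i}(\te^{-i})$ whatever their real types are. Since values are private and $\mu^i$ has full support, this gives \eqref{eq:table}. Also $\sum_iU^i\le W$, and adding the difference to $U^1$ produces a table.
\end{proof}

For an arbitrary distribution $q$ on $\Te$, define
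\begin{equation}\label{eq:beta}
m^i(\te^{-i})=\min_{z\in\Te^i}\frac{q(z,\te^{-i})}{\mu^i(z)},\qquad
\beta_i(q)=\sum_{\te^{-i}}m^i(\te^{-i})\in[0,1].
\end{equation}
The number $\beta_i(q)$ is the largest weight with which $q$ contains a distribution where $i$ reports truthfully and the others report independently of him.

\subsection{Necessary condition}

\begin{Proposition}[Necessary condition]\label{prop:necessary}
If $(c,b)$ is implementable, then every distribution $q$ on $\Te$ satisfies
\begin{equation}\label{eq:dual}
\sum_{i\in\I}\beta_i(q)\,(c^i+b^i)\;\le\;\E_q[W]+\sum_{i\in\I}b^i .
\end{equation}
\end{Proposition}
\begin{proof}
Take a table as in Lemma~\ref{lem:table}. We have $U^i+b^i\ge0$ and $q(\te)\ge m^i(\te^{-i})\mu^i(\te^i)$. Hence
\[
\E_q[U^i+b^i]\ge\sum_{\te^{-i}}m^i(\te^{-i})\,\E_i[U^i+b^i](\te^{-i})\ge\beta_i(q)(c^i+b^i).
\]
Now sum over $i$.
\end{proof}

\subsection{Sufficient condition}

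\begin{Proposition}[Sufficient condition]\label{prop:sufficient}
If $c^i+b^i\ge0$ for every $i$ and \eqref{eq:dual} holds for every $q$, then $(c,b)$ is implementable.
\end{Proposition}
\begin{proof}
Put $B=\sum_ib^i$. Let $K$ be the compact convex set of families $V^i:\Te\to\mathbb R_{\ge0}$ with $\sum_iV^i=W+B$. Suppose that $(c,b)$ is not implementable. By Lemma~\ref{lem:table}, no $V\in K$ has $\E_i[V^i]\ge c^i+b^i$ for all $i$. Strict separation gives multipliers $\lambda^i(\te^{-i})\ge0$, not all zero, such that
\[
\max_{V\in K}\sum_{\te}\sum_i\lambda^i(\te^{-i})\mu^i(\te^i)V^i(\te)<\sum_i(c^i+b^i)\sum_{\te^{-i}}\lambda^i(\te^{-i}).
\]
Set $q(\te)=\max_i\lambda^i(\te^{-i})\mu^i(\te^i)$, and scale $\lambda$ so that $q$ is a distribution. The left side equals $\E_q[W]+B$. Since $m^i\ge\lambda^i$, the right side is at most $\sum_i\beta_i(q)(c^i+b^i)$. This contradicts \eqref{eq:dual}.
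\end{proof}

\section{Guarantees that can always be implemented}

To apply Proposition~\ref{prop:sufficient}, we must bound $\E_q[W]$ from below in terms of the numbers $\beta_i=\beta_i(q)$. The difficulty is that $q$ may let an agent be truthful only when the other reports make him unimportant. Fix $q$ for the next two subsections.

\subsection{Copying a truthful profile}

For $\te^{-i}$ with positive marginal probability $q(\te^{-i})$, put $\rho^i(\te^{-i})=m^i(\te^{-i})/q(\te^{-i})$. By \eqref{eq:beta}, there is a distribution $\nu^i(\cdot\mid\te^{-i})$ on $\Te^i$ such that
\[
q(\cdot\mid\te^{-i})=\rho^i(\te^{-i})\,\mu^i+\bigl(1-\rho^i(\te^{-i})\bigr)\,\nu^i(\cdot\mid\te^{-i}).
\]
Moreover, $\E_q[\rho^i]=\beta_i$.

\paragraph{The sweep.} Fix $n\le N$ and draw $Y_0\sim q$. Step $t=1,\dots,n$ produces $Y_t$ from $Y_{t-1}$ by redrawing coordinate $t$. First set $I_t=1$ with probability $\rho^t(Y_{t-1}^{-t})$, and $I_t=0$ otherwise. Then draw the new coordinate from $\mu^t$ if $I_t=1$, and from $\nu^t(\cdot\mid Y_{t-1}^{-t})$ if $I_t=0$. This is a pass of the Gibbs sampler, split in the manner of \citet{Nummelin}. Every $Y_t$ has law $q$, and $\Prob(I_t=1)=\beta_t$.

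\paragraph{Copying.} Let $Z\sim\mu$ be independent of $Y_0$, and write $Z^{<t}=(Z^1,\dots,Z^{t-1})$. A \emph{copying rule} consists of numbers $\pi_t=\pi_t(Z^{<t})\in[0,1]$. When $I_t=1$, we now use $Z^t$ as the new coordinate with probability $\pi_t$, and otherwise use a fresh draw from $\mu^t$. Let $C_t$ be the event that $Z^t$ is copied in this way, and define
\[
a_t=\Prob(I_t=1\mid Z^{<t}).
\]
The variables $Z^{<t}$, $Y_0,\dots,Y_{t-1}$, $I_1,\dots,I_t$ and $\one_{C_t}$ are jointly independent of $(Z^t,\dots,Z^N)$. Therefore copying does not change the law of the sweep, and $\Prob(C_t\mid Z)=\pi_ta_t$. Note also that $a_t$ involves the copying rule only through $\pi_1,\dots,\pi_{t-1}$.

\begin{Lemma}[Copied types keep their payoffs]\label{lem:copy}
Let $\chi$ be any decision policy, possibly randomized or inefficient, and let $w_\chi^i(\te)$ be the expected payoff it gives to $i$ at $\te$. For every copying rule,
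\[
\E_q[W]\ge\sum_{t=1}^n\E\bigl[\pi_ta_t\,w_\chi^t(Z)\bigr].
\]
\end{Lemma}
\begin{proof}
On $C_t$ we have $Y_n^t=Z^t$. Evaluate the decision $\chi(Z)$ at the profile $Y_n$. As payoffs are nonnegative, $W(Y_n)\ge\sum_t\one_{C_t}w_\chi^t(Z)$. Take expectations.
\end{proof}

\subsection{Slow copying rarely blocks an agent}

The mean of $a_t$ is $\beta_t$, but $a_t$ could vanish on the profiles $Z$ where agent $t$ matters. We show that this is very unlikely if the earlier agents are copied slowly.

Suppose that $0<\beta_1\le\dots\le\beta_n$, and that $1-\beta_t\le\delta$ for all $t\le n$. Choose $0<\eta\le\zeta$ and put $\eps=\eta/\zeta$. Define the copying rule recursively by
\begin{equation}\label{eq:rule}
\pi_t=\begin{cases}\eta\beta_t/a_t&\text{if }a_t\ge\zeta\beta_t,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Then $\pi_t\le\eps\le1$, and $\pi_ta_t=\eta\beta_t$ unless $a_t<\zeta\beta_t$.

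\begin{Lemma}[Blocking estimate]\label{lem:block}
Let $\sigma>0$ and $\kappa\ge1$, and put $A=\log(1+1/\sigma)$ and $L=\kappa A$. If $\eps\kappa e^{L-A}\le1$, then under the rule \eqref{eq:rule}, for every $j\le n$,
\[
\Prob(a_j<\zeta\beta_j)\le\exp\left(-\frac L\eta\Bigl(\frac{\sigma}{\sigma+\delta}-\zeta\Bigr)\right).
\]
\end{Lemma}
\begin{proof}
Let $\psi(f)=\kappa\log(1+f/\sigma)$. This is a concave increasing map from $[0,1]$ onto $[0,L]$. We use two elementary inequalities, proved in Appendix~\ref{app:ineq}:
\begin{align}
\eps\,(e^d-1-d)&\le\kappa\,(e^{d/\kappa}-1-d/\kappa)&&\text{for all }d\le L,\label{eq:ineq1}\\
L-\psi(1-\beta)&\ge\beta L\,\frac{\sigma}{\sigma+\delta}&&\text{for }\beta\in[0,1]\text{ with }1-\beta\le\delta.\label{eq:ineq2}
\end{align}

\emph{The potential.} Fix $j$. Using the transition probabilities of the sweep, define
\begin{align*}
f_t(y)&=\Prob(I_j=0\mid Y_t=y)&&(0\le t<j),\\
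\tilde f_t(y,\iota)&=\Prob(I_j=0\mid Y_{t-1}=y,\ I_t=\iota)&&(1\le t\le j).
\end{align*}
These are deterministic functions, and they do not depend on the copying rule. Set
\[
\Phi_t=\E\bigl[\psi(f_t(Y_t))\mid Z^{\le t}\bigr],\qquad
\tilde\Phi_t=\E\bigl[\psi(\tilde f_t(Y_{t-1},I_t))\mid Z^{<t}\bigr].
\]
Given $Z^{<t}$ and $Y_{t-1}$, the mean of $\tilde f_t(Y_{t-1},I_t)$ is $f_{t-1}(Y_{t-1})$. Also, $f_0(Y_0)$ has mean $1-\beta_j$, and $\tilde f_j(y,\iota)=1-\iota$. Using concavity for the two inequalities, we get
\begin{equation}\label{eq:ends}
\tilde\Phi_t\le\Phi_{t-1},\qquad\Phi_0\le\psi(1-\beta_j),\qquad\tilde\Phi_j=(1-a_j)L .
\end{equation}

\emph{One step.} We claim that, for $1\le t<j$,
\begin{equation}\label{eq:step}
\E\left[\exp\Bigl(\frac{\Phi_t-\Phi_{t-1}}{\eta\beta_t}\Bigr)\,\middle|\,Z^{<t}\right]\le1 .
\end{equation}
Fix $Z^{<t}$. If $\pi_t=0$, the new coordinate is drawn without using $Z^t$. Concavity then gives $\Phi_t\le\tilde\Phi_t\le\Phi_{t-1}$, and the claim holds. So let $\pi_t>0$. Write $\E'$ for the average over $y$ drawn from the law of $Y_{t-1}$ given $Z^{<t}$ and $I_t=1$. Write $\E_z$ for the average over $z\sim\mu^t$. Put
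\[
D(y,z)=\psi\bigl(f_t(z,y^{-t})\bigr)-\psi\bigl(\tilde f_t(y,1)\bigr)\le L .
\]
Since $\tilde f_t(y,1)=\E_z[f_t(z,y^{-t})]$, we have $\E_z[e^{D/\kappa}]=1$ for each $y$. By \eqref{eq:ineq1},
\begin{equation}\label{eq:drift}
\E_z[D]=-\kappa\,\E_z\bigl[e^{D/\kappa}-1-D/\kappa\bigr]\le-\eps\,\E_z\bigl[e^D-1-D\bigr]\le0 .
\end{equation}

Conditioning further on $Z^t$ does not affect the law of $(Y_{t-1},I_t)$. Split $\Phi_t-\tilde\Phi_t$ according to the three ways in which the new coordinate is chosen. The event $I_t=0$ contributes at most zero, by concavity. Copying and fresh sampling contribute the two terms of
\[
\Phi_t-\tilde\Phi_t\le a_t\pi_t\,\E'[D(y,Z^t)]+a_t(1-\pi_t)\,\E'\E_z[D].
\]
Divide by $a_t\pi_t=\eta\beta_t$. As $\pi_t\le\eps$ and $\E_z[D]\le0$, \eqref{eq:ends} gives
\[
\frac{\Phi_t-\Phi_{t-1}}{\eta\beta_t}\le\E'[D(y,Z^t)]+\Bigl(\frac1\eps-1\Bigr)\E'\E_z[D].
\]
Apply Jensen's inequality to $\E'$ in the first term, average over $Z^t\sim\mu^t$, and use $x\le e^{x-1}$. The left side of \eqref{eq:step} is then at most
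\[
\E'\E_z[e^D]\cdot\exp\Bigl(\bigl(\tfrac1\eps-1\bigr)\E'\E_z[D]\Bigr)
\le\exp\Bigl(\E'\E_z\bigl[e^D-1-D+D/\eps\bigr]\Bigr),
\]
which is at most $1$ by \eqref{eq:drift}. This proves \eqref{eq:step}.

\emph{Conclusion.} Because $\beta_t\le\beta_j$, the map $x\mapsto x^{\beta_t/\beta_j}$ is concave. So \eqref{eq:step} remains true with $\beta_j$ in place of $\beta_t$. Iterating it and using $\tilde\Phi_j\le\Phi_{j-1}$, we obtain
\[
\E\left[\exp\Bigl(\frac{\tilde\Phi_j-\Phi_0}{\eta\beta_j}\Bigr)\right]\le1 .
\]
On the event $a_j<\zeta\beta_j$, \eqref{eq:ends} and \eqref{eq:ineq2} give
\[
\tilde\Phi_j-\Phi_0\ge L-\psi(1-\beta_j)-\zeta\beta_jL\ge\beta_jL\Bigl(\frac{\sigma}{\sigma+\delta}-\zeta\Bigr).
\]
Markov's inequality finishes the proof.
\end{proof}

\subsection{The guaranteed share}

\begin{Theorem}[Attainable guarantees]\label{thm:lower}
For every $\tau\in(0,1/4)$ there is an $N_0$ such that the following holds for all $N\ge N_0$ and $\ell\ge0$. Put
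\[
\alpha=\frac{1-4\tau}{1+N^{-\tau}}\cdot\frac r{1+r}.
\]
Every finite one-period problem with $N$ agents, independent private values and nonnegative payoffs has a budget-balanced direct mechanism with decision policy $\x$ that implements $(\alpha v,\ell v)$, with truthful reporting as the safe strategy.
\end{Theorem}
\begin{proof}
Choose
\begin{equation}\label{eq:parameters}
\eta=(1-4\tau)\frac r{1+r},\qquad\zeta=\eta+\tau,\qquad\delta=\frac{\eta}{\eta+\ell},\qquad\sigma=\frac\delta\tau .
\end{equation}
With $\eps=\eta/\zeta$ and $A=\log(1+1/\sigma)$, let $\kappa\ge1$ solve $\eps\kappa e^{(\kappa-1)A}=1$. Appendix~\ref{app:parameters} shows that the bound in Lemma~\ref{lem:block} is then at most $N^{-1-\tau}$, for all $\ell\ge0$ and all $N$ above a threshold depending only on $\tau$.

By Lemma~\ref{lem:table} and Proposition~\ref{prop:sufficient}, it suffices to show for every $q$ that
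\begin{equation}\label{eq:goal}
\sum_{i\in\I}\bigl(\alpha\beta_i-\ell(1-\beta_i)\bigr)v^i\le\E_q[W].
\end{equation}
Relabel the agents so that those with $\beta_i>0$ and $1-\beta_i\le\delta$ are $1,\dots,n$, in increasing order of $\beta_i$. Every other agent has $\eta\beta_i\le\ell(1-\beta_i)$. Since $\alpha\le\eta$, the left side of \eqref{eq:goal} is at most $\alpha\sum_{t\le n}\beta_tv^t$.

Let $\bar v^t=\E[\max_xu^t(\te^t,x)]$. The marginal of $q$ on $\Te^t$ is at least $\beta_t\mu^t$, and $W(\te)\ge\max_xu^t(\te^t,x)$. Hence $\beta_t\bar v^t\le\E_q[W]$. Use the copying rule \eqref{eq:rule}. The event $a_t<\zeta\beta_t$ is independent of $Z^t$, so
\[
\E\bigl[\one_{\{a_t<\zeta\beta_t\}}\,w^t(Z)\bigr]\le N^{-1-\tau}\,\bar v^t .
\]
Lemma~\ref{lem:copy} with $\chi=\x$ now gives
\[
\E_q[W]\ge\eta\sum_{t\le n}\beta_t\bigl(v^t-N^{-1-\tau}\bar v^t\bigr)\ge\eta\sum_{t\le n}\beta_tv^t-N^{-\tau}\,\E_q[W].
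\]
Thus $\E_q[W]\ge\alpha\sum_{t\le n}\beta_tv^t$, which proves \eqref{eq:goal}.
\end{proof}

\section{Guarantees that cannot be implemented}

The converse bounds the sum of the guarantees. It therefore holds however the guarantees and the liabilities are divided among the agents. It also allows indirect mechanisms, inefficient decisions and money burning.

\begin{Theorem}[Limits on guarantees]\label{thm:upper}\
\begin{enumerate}[label=(\roman*)]
\item For every $N$ and $\ell\ge0$ there is a problem with $N$ agents, payoffs in $\{0,1\}$ and $\E[W]>0$ in which every implementable $(c,b)$ with $\sum_ib^i\le\ell\,\E[W]$ satisfies
\[
\sum_ic^i\le(1+o(1))\,r\,\E[W].
\]
The error term tends to zero as $N\to\infty$, uniformly in $\ell$.
\item If $N=k2^k$ with $k\ge2$, there is a problem with $N$ agents in which every efficient GUE has
\[
\sum_ib^i\ge\Bigl(\frac{N}{4\log_2^2N}-1\Bigr)\E[W].
\]
\end{enumerate}
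\end{Theorem}
\begin{proof}
Form $M=\lfloor N/k\rfloor$ teams of $k$ agents. Any remaining agents have a single type and payoff zero. Each team member has type $1$ with probability $p$, and type $0$ otherwise. The decision selects one team. Its members receive their types as payoffs, and all others receive zero. So $W$ is the largest team total, and
\begin{equation}\label{eq:EW}
k\bigl(1-e^{-Mp^k}\bigr)\le\E[W]\le k .
\end{equation}

For $1\le h\le k-1$, let $q$ be $\mu$ conditioned on $W\le h$. Formula \eqref{eq:beta} gives, for each team member,
\begin{equation}\label{eq:teambeta}
\beta_i(q)=\frac{\Prob(\mathrm{Bin}(k-1,p)\le h-1)}{\Prob(\mathrm{Bin}(k,p)\le h)}\ge1-\Delta,\qquad\text{where }\Delta=\binom{k-1}{h}p^h .
\end{equation}
The remaining agents have $\beta_i(q)=1$. Suppose $\Delta<1$, and let $(c,b)$ be implementable. We may assume $c^i\ge-b^i$, since the safe strategy guarantees $-b^i$ anyway. Writing $C=\sum_ic^i$ and $B=\sum_ib^i$, Proposition~\ref{prop:necessary} gives $(1-\Delta)(C+B)\le h+B$. That is,
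\begin{equation}\label{eq:teambound}
(1-\Delta)\,C\le h+\Delta B .
\end{equation}

(i) It is enough to consider sequences of pairs $(N,\ell)$ along which $N\to\infty$ and $r\to\gamma\in[0,\infty]$. If $\gamma\ge1$, the trivial bound $C\le\E[W]$ suffices.

Let $\gamma=0$. Fix $\tau\in(0,1)$ and take $h=1$, $k=\lfloor(1-\tau)/r\rfloor$ and $p=e^{-(1+\tau)\Lambda}$. Then $k\to\infty$, and $k\le\log N$ for large $N$. We have $p^k\ge N^{-(1-\tau^2)}$, so $\E[W]\sim k$ by \eqref{eq:EW}. Moreover,
\[
(1+\ell k)\Delta\le(k+\ell k^2)\,p\le e^{\Lambda}p=e^{-\tau\Lambda}\to0 .
\]
Therefore \eqref{eq:teambound} gives $C/\E[W]\le(1+o(1))/k=(1+o(1))\,r/(1-\tau)$. Let $\tau\to0$.

Let $0<\gamma<1$. Fix a large $k$ and take $h=\lfloor\gamma(k+1)\rfloor+1\le k-1$ and $p=N^{-1/(k+1)}$. Again $\E[W]\to k$. Since $1+\ell\le N^{\gamma+o(1)}$ and $h/(k+1)>\gamma$, we have $(1+\ell)\Delta\to0$. So \eqref{eq:teambound} gives $C/\E[W]\le h/k+o(1)$. Finally, $h/k\to\gamma$ as $k\to\infty$.

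(ii) Take $p=1/2$ and $h=k-1$, so that $M=2^k$ and $\Delta=2^{1-k}$. A team has total $k$ with probability $2^{-k}$, and total at least $k-1$ with probability $(k+1)2^{-k}$. Hence
\[
k-\E[W]\le\Prob(W\le k-1)+k\,\Prob(W\le k-2)\le e^{-1}+ke^{-k-1}\le\tfrac12 .
\]
With $C=\E[W]$, \eqref{eq:teambound} gives $\Delta(\E[W]+B)\ge1/2$. Thus $1+B/\E[W]\ge2^{k-2}/k=N/(4k^2)$, and $k\le\log_2N$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper}(i) together prove \eqref{eq:main}.

\section{Adding an efficient equilibrium}

Every Bayesian Nash equilibrium of the mechanism in Theorem~\ref{thm:lower} gives agent $i$ at least $\alpha v^i$, but truthful reporting need not be an equilibrium. One extra bit per agent repairs this. We first rearrange the transfers of the expected externality mechanism so that no losses occur. The method is the flow approach to reduced forms \citep{Border,CKM}.

\begin{Lemma}[Expected externalities without losses]\label{lem:agv}
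There is a nonnegative table such that, for every $i$ and $\te^i$,
\begin{equation}\label{eq:agv}
\E\Bigl[\sum_{j\ne i}U^j\Bigm|\te^i\Bigr]=\sum_{j\ne i}v^j .
\end{equation}
\end{Lemma}
\begin{proof}
Put $G^i(z,\te)=W(z,\te^{-i})-\sum_{j\ne i}w^j(\te)$. This is nonnegative, because the decision $\x(\te)$ is available at $(z,\te^{-i})$. Let $g^i(z)=\E[G^i(z,\te)]$. Condition \eqref{eq:agv} says that $\E[U^i\mid\te^i=z]=g^i(z)$.

This is a transportation problem. Each profile $\te$ supplies $\mu(\te)W(\te)$ and may ship to the pairs $(i,\te^i)$. Each pair $(i,z)$ demands $\mu^i(z)g^i(z)$. Total supply and total demand both equal $\E[W]$. By the max-flow min-cut theorem, a solution exists provided that, for all nonempty sets $H^i\subseteq\Te^i$,
\begin{equation}\label{eq:cut}
\E\bigl[W\one_{H^1\times\dots\times H^N}\bigr]\le\sum_i\E\bigl[g^i(\te^i)\one_{H^i}(\te^i)\bigr].
\end{equation}
Let $z^i=\te^i$ if $\te^i\in H^i$, and otherwise draw $z^i$ afresh from $\mu^i(\cdot\mid H^i)$. Then $z^i$ has law $\mu^i(\cdot\mid H^i)$ and is independent of $\te^{-i}$. So the right side of \eqref{eq:cut} equals $\sum_i\mu^i(H^i)\,\E[G^i(z^i,\te)]$.

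Choose $k$ with $\mu^k(H^k)$ smallest, and let $F$ be the event that $\te^i\in H^i$ for all $i\ne k$. On $F$ we have $G^i(z^i,\te)=w^i(\te)$ for $i\ne k$, and hence $\sum_iG^i(z^i,\te)=W(z^k,\te^{-k})$. As every $G^i$ is nonnegative, the right side of \eqref{eq:cut} is at least $\mu^k(H^k)\,\E[\one_FW(z^k,\te^{-k})]$. This is the left side.
\end{proof}

For $N=2$, condition \eqref{eq:agv} says that $\E_j[U^j]=v^j$. So two agents always have a loss-free efficient GUE.

\begin{Theorem}[Guarantees with an efficient equilibrium]\label{thm:equilibrium}
In a one-period problem, let $(c,b)$ be implementable with $c^i\le v^i$ for all $i$. There is a budget-balanced mechanism with decision policy $\x$, in which each agent reports a type and may raise a flag, such that:
\begin{enumerate}[label=(\roman*)]
\item an agent $i$ who reports truthfully never has utility below $-b^i$;
\item reporting truthfully and raising the flag guarantees $c^i$;
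\item truthful reporting without flags is a Bayesian Nash equilibrium, and all utilities in it are nonnegative.
\end{enumerate}
\end{Theorem}
\begin{proof}
The flags select the table that determines the transfers. With no flag, use the table of Lemma~\ref{lem:agv}. With at least two flags, use a table satisfying \eqref{eq:table}. If only $i$ raises a flag, merge the others into one agent whose payoff is the sum of theirs. Apply Lemma~\ref{lem:agv} to this two-agent problem, and divide the merged agent's utility equally. The resulting table is nonnegative, has $\E_i[U^i]=v^i$, and satisfies \eqref{eq:agv} for $i$.

Claims (i) and (ii) follow at once. For (iii), suppose that the others are truthful and raise no flag. Whether or not $i$ raises his flag, the table in force satisfies \eqref{eq:agv} for $i$. If he has type $\te^i$ and reports $z$, then by budget balance his utility is at most
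\[
W(\te)-\sum_{j\ne i}U^j(z,\te^{-i}),
\]
with equality for $z=\te^i$. The mean of this bound given $\te^i$ is $\E[W\mid\te^i]-\sum_{j\ne i}v^j$, for every report and either choice of flag.
\end{proof}

\section{Problems in which losses are cheap to avoid}

For $S\subseteq\I$, let $W_S(\te)=\max_x\sum_{i\in S}u^i(\te^i,x)$. The agents are \emph{substitutes} if $S\mapsto W_S(\te)$ is submodular for every $\te$. This holds when indivisible goods are allocated among agents with monotone gross substitutes valuations \citep{AM}, and in particular for a single good.

Under GUM with the order $1,\dots,N$, a truthful agent has utility
\begin{equation}\label{eq:gum}
v^i+\E[W\mid\te^{\le i}]-\E[W\mid\te^{<i}],
\end{equation}
evaluated at the reports. Sym-GUM is the average of these rules over all orders. In the present setting, \citet[Theorem~1]{CV} show that sym-GUM minimizes the sum of the truthful utility variances among budget-balanced GUE transfer rules for $\x$. Constant transfers that sum to zero affect neither this property nor the GUE.

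\begin{Proposition}[Substitutes]\label{prop:substitutes}
Suppose that the agents are substitutes, and let $\varphi$ be the Shapley value of the game $S\mapsto\E[W_S]$. Then sym-GUM with the additional constant transfers $\varphi^i-v^i$ is a loss-free efficient GUE.
\end{Proposition}
\begin{proof}
The constants sum to zero. Since $W_{\I\setminus\{i\}}$ does not depend on $\te^i$, we may replace $W$ in \eqref{eq:gum} by $W-W_{\I\setminus\{i\}}$. Nonnegativity of payoffs and submodularity give
\[
0\le W-W_{\I\setminus\{i\}}\le W_{\{i,\dots,N\}}-W_{\{i+1,\dots,N\}} .
\]
The upper bound is independent of $\te^{<i}$. So \eqref{eq:gum} is at least $v^i-\E[W_{\{i,\dots,N\}}-W_{\{i+1,\dots,N\}}]$. Averaging over orders, the utility under sym-GUM is at least $v^i-\varphi^i$.
\end{proof}

The copying lemma also turns any online allocation policy into a loss-free guarantee.

\begin{Proposition}[Online policies]\label{prop:online}
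Let $\chi$ be a possibly randomized decision policy such that $w_\chi^i(\te)$ depends only on $\te^i,\dots,\te^N$, for every $i$. Then the guarantees $c^i=\E[w_\chi^i]$ have a loss-free implementation.
\end{Proposition}
\begin{proof}
Fix $q$ and apply Lemma~\ref{lem:copy} with $n=N$ and $\pi_t\equiv1$. The variable $a_t$ has mean $\beta_t$ and depends only on $Z^{<t}$, so it is independent of $w_\chi^t(Z)$. Hence $\E_q[W]\ge\sum_t\beta_tc^t$, and Proposition~\ref{prop:sufficient} applies.
\end{proof}

For example, \citet{CC} prove that for agents with independent monotone subadditive valuations over indivisible goods, and for any $\epsilon>0$, some online policy earns expected total payoff at least $\E[W]/(6+\epsilon)$. Let the agents arrive in the order $N,\dots,1$. Proposition~\ref{prop:online} then gives loss-free guarantees with the same total.

\section{More than one period}

We finally consider the finite-horizon model of \citet{CV}, with nonnegative payoffs. In each period there is a verifiable public state, the agents report simultaneously, and a decision is made. The law of the next public state depends on the current one and on the decision. The law of an agent's next type depends on these two and on his own current type. All draws are conditionally independent.

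Definition~\ref{def:impl} now refers to total utility over all periods, and $v^i$ is the expected total payoff under an efficient policy. Call the problem \emph{exogenous} if all transition laws depend on the public state alone. In that case we take the efficient policy to be $\x$ in every period.

\begin{Proposition}[Persistent types]\label{prop:dynamic}\
\begin{enumerate}[label=(\roman*)]
\item In an exogenous problem, $\alpha v$ has a loss-free implementation for every $\alpha<\alpha_N(0)$, whatever the horizon.
\item In every problem, $v/N$ has a loss-free implementation. For every $\epsilon>0$ there is a two-period problem in which all loss-free guarantees satisfy $\sum_ic^i\le(1/N+\epsilon)\sum_iv^i$.
\end{enumerate}
\end{Proposition}
\begin{proof}
(i) Given the past, each period is a static problem whose prior is public and unaffected by earlier play. Run a loss-free static mechanism for that prior in each period, and add the guarantees.

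(ii) Pick an agent uniformly at random. Run the efficient policy on his reports and on simulated types of the others, with no transfers. This guarantees $v^i/N$.

For the converse, let each agent have first-period type $1$ with probability $p$, and $0$ otherwise. The first decision selects one agent, and first-period payoffs are zero. If the selected agent had type $1$, then his second-period type is $1$ with probability $1/2$. In all other cases second-period types are $0$. Each agent's second-period payoff is his second-period type. Thus $\sum_iv^i=(1-(1-p)^N)/2$.

Take a loss-free implementation of $c$. Say that an agent \emph{bluffs} if he follows his safe strategy as though his types were $1$ and then $0$. This type path has positive probability whatever is decided, and it gives payoff zero. So the total transfer to a bluffing agent is almost surely nonnegative, whatever the others do.

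Let $P_i$ be the probability that $i$ is selected when everyone bluffs. Now let $i$ use his safe strategy while all the others bluff. Their transfers are nonnegative, so his is at most zero. His expected payoff is $pP_i/2$. Hence $\sum_ic^i\le p/2$. As $p\to0$, the ratio of this bound to $\sum_iv^i$ tends to $1/N$.
\end{proof}

An agent who can later claim that a decision turned out to be worthless cannot be charged for having asked for it. A similar effect of ex post participation constraints appears in sequential screening \citep{KS}.

\appendix

\section{Supplementary calculations}

\subsection{Proof of \eqref{eq:ineq1} and \eqref{eq:ineq2}}\label{app:ineq}

Both sides of \eqref{eq:ineq1} vanish at $d=0$, and so do their first derivatives. Their second derivatives are $\eps e^d$ and $e^{d/\kappa}/\kappa$. For $d\le L$, the ratio of these is
\[
\eps\kappa\,e^{d(1-1/\kappa)}\le\eps\kappa\,e^{L-A}\le1 .
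\]
So the right side minus the left side is convex on $(-\infty,L]$, and its minimum there is zero.

For \eqref{eq:ineq2}, note that for $x\in[0,1]$,
\[
1+\sigma-\beta x\le1+\sigma-x+\delta\le(1+\sigma-x)(1+\delta/\sigma).
\]
Therefore
\[
L-\psi(1-\beta)=\kappa\beta\int_0^1\frac{dx}{1+\sigma-\beta x}\ge\frac{\kappa\beta}{1+\delta/\sigma}\int_0^1\frac{dx}{1+\sigma-x}=\beta L\,\frac{\sigma}{\sigma+\delta}.
\]

\subsection{The parameters in Theorem~\ref{thm:lower}}\label{app:parameters}

Assume $N\ge16$, so that $\Lambda\ge1$. With $L=\kappa A$, the equation for $\kappa$ reads
\[
L+\log L=A+\log A+\log(1/\eps).
\]
By \eqref{eq:parameters}, $A=\log(1+\tau/\delta)$ with $\delta\le1$. Thus $A\ge\log(\tau/\delta)$ and $A\ge\log(1+\tau)$. Also $1/\eps\ge\tau/\eta$. Since $\eta\le r=\Lambda/\log N$,
\[
\frac1{\eta\delta}=\frac1\eta+\frac\ell{\eta^2}\ge\frac{\log N+\ell\log^2N}{\Lambda^2}=\frac{e^\Lambda}{\Lambda^2}.
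\]
Combining these estimates,
\[
L+\log L\ge\Lambda-2\log\Lambda+2\log\tau+\log\log(1+\tau).
\]
As $\Lambda\ge\log\log N$, it follows that $L\ge(1-\tau)\Lambda$ once $N$ exceeds a threshold depending only on $\tau$.

Next, $\sigma/(\sigma+\delta)=1/(1+\tau)\ge1-\tau$. Hence
\[
\frac1\eta\Bigl(\frac{\sigma}{\sigma+\delta}-\zeta\Bigr)\ge\frac{1-2\tau}{\eta}-1=\frac{1-2\tau}{1-4\tau}\Bigl(1+\frac1r\Bigr)-1\ge\frac{1-2\tau}{(1-4\tau)\,r}.
\]
Multiplying by $L$ and using $\Lambda/r=\log N$, we get
\[
\frac L\eta\Bigl(\frac{\sigma}{\sigma+\delta}-\zeta\Bigr)\ge\frac{(1-\tau)(1-2\tau)}{1-4\tau}\log N\ge(1+\tau)\log N .
\]

\subsection{Calculations for Example~\ref{ex:teams}}\label{app:example}

The sum of the four utilities depends only on the two team totals.
\begin{center}
\begin{tabular}{c|l|c}
team totals & sum of utilities & $W$\\ \hline
$0,0$ & $4c-4d_{00}$ & 0\\
$1,0$ & $4c+d_{00}-d_{10}-2d_{01}$ & 1\\
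$1,1$ & $4c+2d_{01}-2d_{11}$ & 1\\
$2,0$ & $4c+2d_{10}-2d_{02}$ & 2\\
$2,1$ & $4c+2d_{11}+d_{02}-d_{12}$ & 2\\
$2,2$ & $4c+4d_{12}$ & 2
\end{tabular}
\end{center}
For the three rules in the example this sum equals $W$, except that the third rule gives $4/3$ in the last line.

To derive the first rule, put $\xi_i=2\te^i-1$. Then
\[
W=\frac{11}8+\frac14\sum_i\xi_i+\frac18\bigl(\xi_1\xi_2+\xi_3\xi_4-(\xi_1+\xi_2)(\xi_3+\xi_4)\bigr)-\frac18\xi_1\xi_2\xi_3\xi_4 .
\]
By \eqref{eq:gum}, GUM assigns each nonconstant monomial to the last agent in it. So sym-GUM divides each monomial equally among its agents, which gives
\[
U^1=\frac{11}{32}+\xi_1\Bigl(\frac14+\frac{\xi_2-\xi_3-\xi_4}{16}-\frac{\xi_2\xi_3\xi_4}{32}\Bigr).
\]

For optimality, let $q$ be $\mu$ conditioned on $W\le1$. Then $\E_q[W]=8/9$, and $\beta_i(q)=2/3$ by \eqref{eq:teambeta}. Proposition~\ref{prop:necessary} gives
\[
\sum_ic^i\le\frac43+\frac12\sum_ib^i .
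\]
So loss-free guarantees total at most $4/3$. An efficient GUE has $\sum_ic^i=11/8$ and therefore $\sum_ib^i\ge1/12$, so some agent's liability is at least $2/96$.

\end{document}
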